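# Leakage Localization in Tree Networks: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindström, Gracy, Magnússon and Sandberg showed that a single leak in a tree-shaped water network can be found from noiseless pressure and flow measurements at the leaves. Their setting is that the head-loss laws are known and strictly increasing, and that the leak is not inside a pipe with minor losses. We give a shorter proof, covering every choice that their algorithm leaves open. It rests on one identity: the error made by propagating a head along a path, ignoring the leak, is the length of the overlap of two paths, for pipe weights computed from the measured flows. One operating point determines the position of the leak. A second one with a different leak flow, which the original algorithm also needs, determines the leak exponent and the leak constant. The identity also locates the leak in a linear number of operations.

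## I. Introduction

A utility that meters every inlet and outlet of a network can detect a leak by adding up the readings. To repair it, the utility must also know where to dig. For networks without cycles, Lindström, Gracy, Magnússon and Sandberg [1, Theorem 3] proved that pressure and flow readings at the leaves are enough. Their algorithm extrapolates the pressure head to a junction from each adjoining branch, keeps the branch that gives the lowest value, and repeats.

The proof in [1] rests on four auxiliary results. One solves the single-pipe problem (Theorem 1 there), one recovers heads in leak-free subtrees (Proposition 3), and one orders the flows along a path (Lemma 2). The fourth and central one (Lemma 1) compares extrapolated heads. It sorts the leaves into three classes and carries an inequality from the leak to the junction, one pipe at a time.

Here we compute the extrapolation error exactly. This turns out to be easier than bounding it, and it makes all four results unnecessary. The model, the algorithm, and the notions of apparent flow and apparent head are due to [1]. So is the observation that, once the leak has been passed, the apparent flow exceeds the true flow by the leak flow.

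The geometry that appears is familiar from other problems. The overlap of two tree paths with a common end is a Gromov product [2]. It is well known that differences of distances to the leaves identify a vertex of a tree; see the work on doubly resolving sets [3], [4]. Related linear-time methods locate the source of a diffusion on a tree [5], or a single source inside an edge of a phylogeny [6]. In those problems the edge lengths are given, whereas here they are built from the measured flows and the nonlinear loss laws. Leak localization in potential flow networks is studied further in [7], which we were unable to consult, so our comparison is with [1]. No result from these works is used in the proofs.

The contributions are the following.

i) For a tree with one leak, under Assumptions 1 and 2 below, we express the error of every apparent head as a weighted path length; see Lemma 1.

ii) We deduce the tree theorem of [1], including the single-pipe case. The position needs one noiseless operating point, and the exponent and constant need two with different leak flows. The leak may also sit at a junction; see Theorem 1.

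iii) Under the same assumptions, we locate the leak in a tree with $F$ vertices in $\mathcal O(F)$ operations, against the bound $\mathcal O(F^2)$ given in [1]; see Proposition 1. This by-product is not needed for ii).

### Paper Outline

Section II sets up the model. The identity is stated in Section III and applied in Section IV. Section V works through an example, and Section VI concludes. The proofs are in the Appendix, whose parts A and B make up the whole proof of the main theorem.

### A. Notation and Graph Terminology

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a tree with $F\ge2$ vertices and leaf set $\mathcal L$. We write $[s,t]$ for the path from $s$ to $t$, and direct each of its edges $(u,v)$ towards $t$. Deleting an edge $(u,v)$ leaves two components, and $S_{uv}$ is the vertex set of the one containing $u$. A *branch* at a vertex $a$ consists of $a$, one edge at $a$, and everything beyond that edge. The symbol $\mathbf 1\{\cdot\}$ denotes an indicator.

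## II. Preliminaries

### A. Water Distribution Systems

The edges of $\mathcal T$ are pipes. The head at vertex $u$ is $H_u$, and the flow from $u$ to a neighbor $v$ is $q_{uv}=-q_{vu}$. The signed inflow from outside at a leaf $i$ is $q_i$. At every other vertex we set $q_u=0$.

A pipe of length $l_{uv}>0$ carrying a flow $q$ loses the head

$$\phi_{uv}(q)=l_{uv}U_{uv}(q)+m_{uv}\,q|q|. \tag{1}$$

Here $U_{uv}$ is the Darcy–Weisbach loss per unit length, and $m_{uv}\ge0$ is the minor-loss coefficient. The function $\phi_{uv}=\phi_{vu}$ is odd and known.

### B. Problem Formulation

**Assumption 1.** There is exactly one leak, at a point $\lambda$ of the network. It discharges $D=CH_\lambda^\beta$, with $C>0$ and $H_\lambda>0$. If $\lambda$ is interior to a pipe, that pipe has no minor losses.

**Assumption 2.** Each $U_{uv}$ is strictly increasing.

Assumption 2 is not displayed separately in [1], but it is invoked there, as $\partial U/\partial q>0$, in the proof of Lemma 1.

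If $\lambda$ is interior to a pipe of length $l$, we insert it as a vertex for the analysis. The pipe splits into two pieces, and a piece of length $y$ has the loss law $yU=(y/l)\phi$. We call the edges of the resulting tree *segments*. The network equations [1, Eq. (6)] become

$$H_u-H_v=\phi_{uv}(q_{uv})\qquad\text{for each segment }(u,v), \tag{2a}$$

$$q_u-\sum_{v\text{ adjacent to }u}q_{uv}=D\,\mathbf 1\{u=\lambda\}\qquad\text{for each }u\in\mathcal V\cup\{\lambda\}, \tag{2b}$$

$$D=CH_\lambda^\beta. \tag{2c}$$

The task is to find $\lambda$, $\beta$ and $C$ from measurements at the leaves. Summing (2b) over all vertices gives $D=\sum_{i\in\mathcal L}q_i$, so $D$ is known.

## III. Leak Localization – The Head Identity

As in [1], the *apparent flow* and the *apparent head* are obtained by ignoring the leak:

$$q^*_{uv}=\sum_{i\in S_{uv}}q_i,\qquad H^*_{st}=H_s-\sum_{(u,v)\in[s,t]}\phi_{uv}(q^*_{uv}). \tag{3}$$

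We give each pipe, and each segment, the *weight*

$$w_{uv}=\phi_{uv}(q^*_{uv})-\phi_{uv}(q^*_{uv}-D). \tag{4}$$

The weight is positive, by Assumption 2 and $D>0$. It does not depend on the direction, because $q^*_{vu}=D-q^*_{uv}$ and $\phi_{uv}$ is odd. For a path $P$, let $w(P)$ be the sum of the weights along it.

The two pieces of the leaking pipe have the same apparent flow as the whole pipe. They therefore share its apparent head loss and its weight in proportion to their lengths. In particular, inserting $\lambda$ changes no apparent head or path weight between vertices of $\mathcal V$, and these can be evaluated without knowing $\lambda$.

**Lemma 1.** *Under Assumptions 1 and 2, every solution of (2) on a tree satisfies*

$$H_t-H^*_{st}=w\big([s,t]\cap[\lambda,t]\big)\qquad\text{for all }s,t\in\mathcal V\cup\{\lambda\}. \tag{5}$$

Thus an apparent head at $t$ falls short of the true head by the weight of the stretch that its path shares with the path from the leak to $t$. The directions in which the water actually flows play no role.

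## IV. Leak Localization – Distribution Tree

We first restate the procedure of [1] in this notation. It runs on the original tree, without $\lambda$ inserted.

> **Algorithm 1** (from [1]).
>
> 1. Set $\mathcal T'=\mathcal T$, and store the measured head and inflow at each leaf.
> 2. While $\mathcal T'$ has more than one pipe:
>    - (a) Choose any non-leaf vertex $a$ of $\mathcal T'$. In each branch at $a$, choose any leaf $i$ of $\mathcal T'$ and compute $H^*_{ia}$ from the stored data.
>    - (b) Keep a branch with the smallest value and discard the others.
>    - (c) Store at $a$ the head $H^*_{pa}$, where $p$ is any discarded leaf, and the sum of the inflows of the discarded leaves. Let $\mathcal T'$ be the branch kept.
> 3. Let $(a,b)$ be the remaining pipe. Return its point at distance $x$ from $b$, given by (6).
> 4. Given a second operating point, marked by primes, return $\beta$ and $C$ from (7).

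The formulas for the last two steps are

$$x=l_{ab}\,\frac{H_b-H^*_{ab}}{w_{ab}}, \tag{6}$$

$$\beta=\frac{\log(D/D')}{\log(h/h')},\qquad C=\frac{D}{h^{\beta}}. \tag{7}$$

Here $h=H^*_{s\lambda}$ for any vertex $s$ whose head is known, and $h'$ is the corresponding quantity at the second operating point.

These agree with [1, Eqs. (8), (9)]. Indeed, if $m_{ab}=0$ and $s=b$, then in terms of the stored data

$$x=\frac{H_b-H_a-l_{ab}U_{ab}(-q_a)}{U_{ab}(q_b)-U_{ab}(-q_a)},\qquad h=H_b-xU_{ab}(q_b).$$

**Theorem 1** ([1, Theorem 3]). *Let (2) hold on a tree under Assumptions 1 and 2, and let $H_i$ and $q_i$ be known at every leaf.*

*i) Whatever choices are made, Algorithm 1 reaches step 3 and returns $\lambda$. Hence the measurements determine the position of the leak uniquely.*

*ii) Suppose that, at a second operating point with the same $\lambda,\beta,C$ and with $D'\ne D$, all leaf flows and at least one leaf head are known. Then $\beta$ and $C$ are uniquely determined, and are given by (7).*

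The proof uses (5) three times. Taking $t$ to be the chosen junction selects the branch. Taking $t$ to be an end of the last pipe gives $x$. Taking $t=\lambda$ gives the head at the leak.

**Remark 1.** The statement of [1, Theorem 3] does not mention a second operating point. However, the last line of its algorithm calls [1, Theorem 1], which requires one with $D'\neq D$. This requirement cannot be removed. The parameters $\beta$ and $C$ occur only in (2c), so a single operating point is consistent with every $\beta$, on taking $C=D/H_\lambda^\beta$.

The identity also shows that the loop can be replaced by a single comparison.

**Proposition 1.** *In the setting of Theorem 1 i), fix a leaf $r$, and let $j$ be a leaf minimizing $H^*_{jr}$. Spread the weight of each pipe uniformly along it. Then $\lambda$ is the unique point of $[r,j]$ with*

$$w([r,\lambda])=H_r-H^*_{jr}. \tag{8}$$

*It can be found with $\mathcal O(F)$ arithmetic operations, comparisons and evaluations of the loss laws.*

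## V. Example

Let leaves $1,2$ be joined to junction $5$, let leaves $3,4$ be joined to junction $6$, and let $5$ be joined to $6$. Every pipe has unit length and $\phi(q)=q|q|$. The table shows the measurements, and the apparent heads at $r=1$.

| leaf $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $q_i$ | 5 | −1 | −1 | −1 |
| $H_i$ | 60 | 34 | 16 | 18 |
| $H^*_{i1}$ | 60 | 44 | 30 | 32 |

Here $D=2$, so $w_{15}=16$, $w_{56}=12$ and $w_{63}=8$. The smallest apparent head comes from leaf $3$, and

$$H_1-H^*_{31}=30=16+12+\tfrac14\cdot8.$$

The leak is therefore a quarter of the way from $6$ to $3$. The errors from leaves $2$ and $4$ are $16$ and $16+12$. As (5) predicts, these are the weights of the stretches $[5,1]$ and $[6,1]$ that their paths share with the path from the leak.

## VI. Conclusion

For a tree with one leak and known, strictly increasing loss laws, the localization theorem of [1] follows from one identity. Its proof sums the flow balance over one side of a pipe and then sums the head losses along a path. Like the original theorem, the argument assumes exact measurements and excludes a leak inside a pipe with minor losses. Networks with cycles and networks with several leaks are not treated.

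## References

[1] L. Lindström, S. Gracy, S. Magnússon and H. Sandberg, "Leakage localization in water distribution networks: A model-based approach," *European Control Conference*, 2022. arXiv:2204.00050.

[2] M. Gromov, "Hyperbolic groups," in *Essays in Group Theory*, Springer, 1987, pp. 75–263.

[3] J. Cáceres, C. Hernando, M. Mora, I. M. Pelayo, M. L. Puertas, C. Seara and D. R. Wood, "On the metric dimension of Cartesian products of graphs," *SIAM J. Discrete Math.*, vol. 21, no. 2, pp. 423–441, 2007.

[4] X. Chen, X. Hu and C. Wang, "Approximability of the minimum weighted doubly resolving set problem," arXiv:1404.4676, 2014.

[5] P. C. Pinto, P. Thiran and M. Vetterli, "Locating the source of diffusion in large-scale networks," *Phys. Rev. Lett.*, vol. 109, 068702, 2012. arXiv:1208.2534.

[6] H. Tang, "Report the tolerance, not the count: exact phylogenetic distance deconvolution with incomplete references," arXiv:2610.30776, 2026.

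[7] V. Molnö and H. Sandberg, "Structural conditions for leak localization in potential flow networks," *IEEE Conference on Decision and Control*, 2024 (cited from memory).

## Appendix

### A. Proof of Lemma 1

Let $(u,v)$ be a segment of $[s,t]$, and sum (2b) over $S_{uv}$. The flows inside $S_{uv}$ cancel in pairs, which leaves

$$q_{uv}=q^*_{uv}-D\,\mathbf 1\{\lambda\in S_{uv}\}.$$

Since $t\notin S_{uv}$, we have $\lambda\in S_{uv}$ exactly when $(u,v)$ lies on $[\lambda,t]$. Hence, by (2a) and (4),

$$\phi_{uv}(q^*_{uv})-(H_u-H_v)=w_{uv}\,\mathbf 1\{(u,v)\in[\lambda,t]\}.$$

Summing over the segments of $[s,t]$ gives (5). ∎

### B. Proof of Theorem 1

i) Step 2(c) moves the discarded inflows to $a$ without crossing a retained pipe, so the apparent flows in $\mathcal T'$ are always those of $\mathcal T$. We claim that $\mathcal T'$ always contains $\lambda$ and that the stored heads are the true ones. This holds at the start. Suppose that it holds when $a$ is chosen.

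If $\lambda\ne a$, the paths $[i,a]$ and $[\lambda,a]$ share a segment exactly when the leaf $i$ is in the branch containing $\lambda$. By (5), $H^*_{ia}<H_a$ in that branch and $H^*_{ia}=H_a$ in all the others. If $\lambda=a$, every branch contains $\lambda$, and (5) gives $H^*_{ia}=H_a$ in all of them. Either way, step 2(b) keeps $\lambda$ and step 2(c) stores $H_a$, which proves the claim.

Since $a$ is not a leaf, each pass discards at least one pipe. The loop therefore ends with one pipe $(a,b)$, which contains $\lambda$ at some distance $x$ from $b$. By (5),

$$H_b-H^*_{ab}=w([\lambda,b])=\frac{x}{l_{ab}}\,w_{ab},$$

which is (6). A run of the algorithm uses only the measurements, so all solutions of (2) with these measurements have the same $\lambda$.

ii) Taking $t=\lambda$ in (5) at each operating point gives $h=H_\lambda$ and $h'=H'_\lambda$. Thus $D=Ch^\beta$ and $D'=C(h')^\beta$. Since $D\ne D'$, we have $h\ne h'$, and taking logarithms gives (7). ∎

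### C. Proof of Proposition 1

By (5), every leaf $i$ satisfies

$$H_r-H^*_{ir}=w([i,r]\cap[\lambda,r])\le w([\lambda,r]).$$

The weights are positive, so equality holds exactly when $\lambda\in[i,r]$. Some leaf has this property, since the path from $r$ to $\lambda$ can be continued until it ends at a leaf. Hence the minimizer $j$ has it too, and (8) holds. The weight from $r$ increases strictly along $[r,j]$, so (8) singles out one point.

Root the tree at $r$. One pass from the leaves to $r$ gives the apparent flows towards $r$, and with them the weights. One pass outwards from $r$ accumulates the path sums in (3), and so gives every $H^*_{ir}$. It remains to take the minimum, walk along $[r,j]$, and interpolate linearly in one pipe. Each stage takes $\mathcal O(F)$ operations. ∎
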